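\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\wq}{\widehat{q}}

\title{A short proof of the mean-field approximation for asynchronous semi-anonymous dynamics on directed configuration models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

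\begin{abstract}
We consider \emph{asynchronous semi-anonymous dynamics} (ASD) on a labeled directed configuration model with $n$ nodes. Each node has finitely many possible states and, when its Poisson clock rings, responds to the number of its out-neighbors in each state. Ravazzi, Como, Garetto, Leonardi and Tarable approximated the fraction of nodes in a given state by the solution of a system of ordinary differential equations.

We give a short proof of this approximation, consisting of one coupling and Markov's inequality. It yields an explicit exponential error bound. Suppose that the degrees follow a truncated power law, that the limiting out-degree laws have finite mean, and that the size-biased mean in-degree is $O(n^\delta)$ with $\delta<1$. Then a fixed deviation at a time $t=o(\log n)$ has probability at most $\exp(-n^{1-\delta-o(1)})$. The same holds with $\delta=0$ for block models whose in-degrees have bounded second moment, provided that the node statistics converge at a polynomial rate. Two examples show that a rate of convergence is needed, and that an intermediate concentration bound in the arXiv version of the original paper fails as stated.
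\end{abstract}

\section{Introduction}

Opinions, conventions and technologies spread because individuals observe a few others and adjust to what they see. A common model places the individuals on the nodes of a directed graph and lets each of them revise its state, from time to time, in response to its out-neighbors. The resulting Markov chain has exponentially many configurations, and one would like to replace it by a few deterministic equations.

Rossi, Como and Fagnani \cite{RCF} did this for the synchronous linear threshold model on the directed configuration model. Ravazzi, Como, Garetto, Leonardi and Tarable \cite{ASD} treated the much wider class of asynchronous semi-anonymous dynamics (ASD), which allows random update times, random update rules and several classes of nodes. Their main result \cite[Corollaries 1 and 2]{ASD} says that, for power-law and block models, the fraction of nodes in each state is close to the solution of an ordinary differential equation (ODE) at times $t=o(\log n)$. Their proof has four parts: a coupling of one neighborhood with a tree, martingale estimates, bounds on high moments of branching processes, and a stability estimate for the ODE.

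In this paper we show that the coupling, applied to many randomly chosen nodes in succession, does the work of all four parts. It bounds the $r$-th moment of the fraction of nodes in a given state by the $r$-th power of a number close to the ODE solution. Markov's inequality then concludes.

One stream of related work derives qualitative limit theorems for general dynamics on sparse graphs from local convergence and decay of correlations \cite{LRW,GR}. Keliger and R\'ath \cite{KR} bound the variance of empirical averages by the probability that two backward explorations meet. The representation of a mean-field equation by a random tree, which we use in Section~\ref{sec:bp}, appears in \cite{ASD} and, in general form, in the work of Mach, Sturm and Swart \cite{MSS}.

A second stream supplies the moment argument. Bordenave, Caputo and Salez \cite[proof of Lemma 9]{BCS} generate many random walks one after another, together with a directed configuration model, and apply Markov's inequality to the resulting moment. See \cite{CCPQ} for a version with heavy-tailed in-degrees. Impagliazzo and Kabanets \cite{IK} derive Chernoff bounds from the probability that all members of a random sample succeed. The idea is therefore not ours. Our contribution is to apply it to backward explorations of ASD, in a form that needs only the \emph{expected} size of the tree and no bound on the maximum degree.

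\subsection{Overview of main results}

In Section~\ref{sec:bp} we describe the branching process and its ODE. In Section~\ref{sec:cm} we state the main result, Theorem~\ref{thm:main}. For a labeled configuration model with independent (possibly deterministic) initial states, and for $0<\eta\le1$, it gives
\[
\PP\big(|z_\omega(t)-y_\omega(t)|\ge \eta+\tau\e^{\mu t}\big)\le 4\exp\Big(-\frac{\eta^4\e^{-3\mu t}}{128\,\rho}\Big).
\]
Here $z_\omega$ is the fraction of nodes in state $\omega$ and $y_\omega$ is the ODE solution. The number $\mu<\infty$ bounds the mean out-degrees in the ODE, $\tau$ is the distance between the statistics of the network and those of the ODE, and $\rho$ bounds the probability that two random edges of the same type share their head. The complete proof consists of Proposition~\ref{prop:ode}, Lemma~\ref{lem:moment} and a choice of two parameters. It uses no result from the papers cited above.

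Sections~\ref{sec:power} and~\ref{sec:block} deduce the two limit theorems of \cite{ASD}, with stretched-exponential bounds in place of $o(1)$. We also recover the topological bound \cite[Theorem 1]{ASD} (Proposition~\ref{prop:top}), although we do not need it.

Two statements of \cite{ASD} cannot be taken literally, and we prove corrected versions. The intermediate concentration bound \cite[Theorem 2]{ASD} fails on a star (Example~\ref{ex:star}), and Theorem~\ref{thm:main} replaces it. The block model result \cite[Corollary 2]{ASD} needs a rate for the convergence of the node statistics (Example~\ref{ex:rate}). In the power-law case the truncation supplies this rate. These comments, and all statement numbers, refer to the arXiv version of February 2021. We have not checked them against the journal version.

\subsection{General notation}

We write $[n]=\{1,\dots,n\}$ and $\Z_+=\{0,1,\dots\}$. The total variation distance is $\|P-Q\|_{\TV}=\sup_B|P(B)-Q(B)|$. A \emph{maximal coupling} of $P$ and $Q$ is one under which the two samples differ with exactly this probability. For laws $\pi,\pi'$ on a finite set, $\langle\pi,\pi'\rangle=\sum_w\pi(w)\pi'(w)$. Landau symbols refer to $n\to\infty$.

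\section{Asynchronous semi-anonymous dynamics}

Let $\A$ be a finite set of labels and $\X$ a finite set of states. Consider a directed multigraph on $\V=[n]$, with loops allowed, in which node $v$ has label $\lambda(v)\in\A$. For every $a\in\A$ let $\Theta^{(a)}$ be an arbitrary map from $\Z_+^{\A\times\X}$ to the probability laws on $\X$.

\begin{definition}[ASD]
Every node $v$ has a state $Z_v(s)\in\X$ and a Poisson clock of rate one. When the clock of $v$ rings at a time $s>0$, the node draws a new state from $\Theta^{(\lambda(v))}(\xi)$. Here $\xi_{bx}$ is the number of edges from $v$ to nodes that have label $b$ and are in state $x$ at time $s^-$.
\end{definition}

We let the clocks run on the whole real line and ignore the rings at times $s\le0$. Every ring carries a uniform random variable on $[0,1]$, from which the draw is computed by a fixed rule. The graph, the clocks, the uniform variables and the initial states $Z_1(0),\dots,Z_n(0)$ are mutually independent. The initial states need not be identically distributed, and they may be deterministic.

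For $B\subseteq\X$ we put
\[
z_B(t)=\frac1n\,\big|\{v\in\V:Z_v(t)\in B\}\big|,\qquad z_\omega(t)=z_{\{\omega\}}(t).
\]

\section{ASD on the labeled branching process}\label{sec:bp}

To find the state of a node, one goes back to its last update and asks for the states of its out-neighbors at that moment. In this section we run this recursion with independent data at every step.

\subsection{Labeled branching process}\label{sec:tree}

A \emph{type} is either the symbol $\circ$, which stands for a root, or a pair $(a,b)\in\A^2$, which stands for an edge from label $a$ to label $b$. A \emph{mark} is a triple $(A,\mathbf K,S)\in\A\times\Z_+^{\A}\times\X$, to be read as label, out-degree vector and initial state.

\begin{definition}[Statistics]
\emph{Statistics} are a family $q=(q_e)_{e\in\K}$ of laws on marks, indexed by a set $\K$ of types containing $\circ$, with two properties. Under each $q_e$, almost surely $(A,b)\in\K$ whenever $K_b>0$. Moreover,
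\[
\mu:=\max_{e\in\K}\ \EE_{q_e}\Big[\sum_{b\in\A}K_b\Big]<\infty .
\]
\end{definition}

A \emph{query} is a pair $(e,s)$ with $e\in\K$ and $s\ge0$. It receives an independent \emph{record} $((A,\mathbf K,S),E,U)$ with law $q_e\otimes\nu$. Here $\nu$ is the joint law of an exponential variable $E$ of mean one and an independent uniform variable $U$. The query is answered as follows.
\begin{itemize}
\item If $E\ge s$, the answer is $S$.
\item If $E<s$, the query creates $K_b$ child queries $((A,b),s-E)$ for each $b\in\A$. Its answer is drawn from $\Theta^{(A)}(\xi)$ by means of $U$, where $\xi_{bx}$ is the number of children of type $(A,b)$ whose answer is $x$.
\end{itemize}
Records are read in breadth-first order. We denote by $\mathcal T_t$ the tree of queries generated by $(\circ,t)$, and by $N_t$ the number of queries in it.

\subsection{Ordinary differential equations}

Let $\zeta=(\zeta_e)_{e\in\K}$ be a family of laws on $\X$, and put
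\[
\phi_e(\zeta)=\EE\big[\Theta^{(A)}(\Xi)\big].
\]
In this formula $(A,\mathbf K,S)$ has law $q_e$ and, given this mark, the rows of $\Xi$ are independent, row $b$ counting the outcomes of $K_b$ independent draws from $\zeta_{(A,b)}$. The mean-field equations are
\begin{equation}\label{eq:ode}
\frac{\dd\zeta_e}{\dd t}=\phi_e(\zeta)-\zeta_e,\qquad \zeta_e(0)=q_e(S\in\cdot\,),\qquad e\in\K .
\end{equation}
We write $y_B(t)$ for the mass that $\zeta_\circ(t)$ gives to $B$, and $y_\omega=y_{\{\omega\}}$. These are equations (3) and (4) of \cite{ASD}, with (4) averaged over the label of the root.

\begin{proposition}\label{prop:ode}
We have $\EE[N_t]\le\e^{\mu t}$. System \eqref{eq:ode} has a unique solution taking values in families of laws, and $\zeta_e(t)$ is the law of the answer to $(e,t)$.
\end{proposition}

\begin{proof}
Let $g_j(s)$ be the expected number of descendants of $(e,s)$ in generation $j$, maximized over $e$. Then $g_0=1$ and $g_j(s)\le\mu\int_0^s\e^{-(s-u)}g_{j-1}(u)\,\dd u$. By induction $g_j(s)\le(\mu s)^j/j!$, and summing over $j$ gives the first claim. In particular every query has finitely many descendants almost surely, so its answer is well defined.

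Let $\zeta_e(t)$ be the law of the answer to $(e,t)$. Conditioning on $E$ gives
\[
\zeta_e(t)=\e^{-t}\zeta_e(0)+\int_0^t\e^{-(t-u)}\phi_e(\zeta(u))\,\dd u ,
\]
which is the integral form of \eqref{eq:ode}. Coupling the draws that define $\Xi$ one at a time shows that $\|\phi_e(\zeta)-\phi_e(\zeta')\|_{\TV}\le\mu\max_f\|\zeta_f-\zeta'_f\|_{\TV}$. The vector field is thus Lipschitz, and the solution is unique.
\end{proof}

\section{ASD over the labeled configuration model}\label{sec:cm}

\subsection{Labeled configuration model}

Each node $w$ has a prescribed label and prescribed degree vectors $\mathbf k_w,\mathbf d_w\in\Z_+^{\A}$. It owns $k_w^b$ out-stubs of type $(\lambda(w),b)$ and $d_w^a$ in-stubs of type $(a,\lambda(w))$. For each $e\in\A^2$, the numbers of out-stubs and in-stubs of type $e$ are assumed to have a common value $l_e$. These stubs are matched by a uniform bijection, independently for different $e$, and each matched pair is an edge.

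Let $\pi_\circ$ be the uniform law on $\V$. If $l_e>0$, let $\pi_e$ be the law of the owner of a uniform in-stub of type $e$, that is,
\[
\pi_{(a,b)}(w)=\frac{d_w^a}{l_{(a,b)}}\,\mathbf 1_{\{\lambda(w)=b\}} .
\]
The mark of $w$ is $(\lambda(w),\mathbf k_w,Z_w(0))$. We denote by $\wq_e$ the law of the mark of a node drawn independently from $\pi_e$. The family $\wq$ forms the network's \emph{own statistics}.

The ODE may be driven by any statistics $q=(q_e)_{e\in\K}$ such that $l_e>0$ for all $e\in\K\setminus\{\circ\}$. We call $q$ the \emph{reference statistics} and define
\[
\tau=\max_{e\in\K}\|\wq_e-q_e\|_{\TV},\qquad \rho=\max_{e\in\K}\ \langle\pi_e,\pi_e\rangle .
\]
The choice $q=\wq$ gives $\tau=0$. For a sequence of networks one may instead take for $q$ the limit of $\wq$.

\subsection{Error bounds for ASD}\label{sec:bounds}

\begin{theorem}[Mean-field approximation]\label{thm:main}
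Consider ASD on a labeled configuration model, and let $y$ be given by \eqref{eq:ode} for some reference statistics. For all $t\ge0$, $\omega\in\X$ and $0<\eta\le1$,
\begin{equation}\label{eq:main}
\PP\big(|z_\omega(t)-y_\omega(t)|\ge \eta+\tau\e^{\mu t}\big)\le 4\exp\Big(-\frac{\eta^4\e^{-3\mu t}}{128\,\rho}\Big).
\end{equation}
If $\tau=0$, the right-hand side also bounds $\PP(|z_\omega(t)-\EE z_\omega(t)|\ge3\eta/2)$.
\end{theorem}

The theorem rests on one lemma, whose proof is in Appendix~\ref{app:moment}.

\begin{lemma}[Moment bound]\label{lem:moment}
For all $B\subseteq\X$, $t\ge0$ and integers $m,r\ge1$,
\[
\EE\big[z_B(t)^r\big]\le\big(y_B(t)+\epsilon\big)^r,\qquad\text{where}\quad \epsilon=\e^{\mu t}\Big(\frac1{m+1}+\tau+\sqrt{rm\rho}\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $M=\e^{\mu t}$ and choose
\[
m=\Big\lfloor\frac{4M}{\eta}\Big\rfloor,\qquad r=\Big\lfloor\frac{\eta^2}{16M^2m\rho}\Big\rfloor\ \ge\ \frac{\eta^3}{64M^3\rho}-1 .
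\]
If $r=0$, the right-hand side of \eqref{eq:main} exceeds one, so assume $r\ge1$. Our choice gives $\epsilon\le\tau M+\eta/2$. Let $u=y_B(t)+\tau M+\eta$. If $u>1$, then $\PP(z_B(t)\ge u)=0$. Otherwise, by Markov's inequality and Lemma~\ref{lem:moment},
\[
\PP(z_B(t)\ge u)\le\Big(\frac{u-\eta/2}{u}\Big)^r\le\e^{-\eta r/2}\le\e^{1/2}\exp\Big(-\frac{\eta^4}{128M^3\rho}\Big).
\]
Adding the bounds for $B=\{\omega\}$ and $B=\X\setminus\{\omega\}$ gives \eqref{eq:main}. If $\tau=0$, the lemma for the first moment, applied to the same two sets, gives $|\EE z_\omega(t)-y_\omega(t)|\le\eta/2$. The last claim follows.
\end{proof}

\begin{corollary}\label{cor:general}
Consider a sequence of models and reference statistics with $\mu=O(1)$, $\rho=O(n^{-\gamma})$ and $\tau=O(n^{-c})$, where $\gamma,c>0$. For fixed $\eta>0$ and $t=o(\log n)$,
\[
\PP(|z_\omega(t)-y_\omega(t)|>\eta)\le\exp\big(-n^{\gamma-o(1)}\big).
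\]
For some $c'>0$, the probability still tends to zero whenever $t\le c'\log n$.
\end{corollary}

\begin{proof}
We may assume $\eta\le1$, and we apply Theorem~\ref{thm:main} with $\eta/2$. If $t=o(\log n)$, then $\e^{\mu t}=n^{o(1)}$, so $\tau\e^{\mu t}\le\eta/2$ for large $n$ and the bound follows. For the last claim take $c'$ with $c'\sup_n\mu<\min\{c,\gamma/3\}$.
\end{proof}

The next example shows that, for fixed $\eta$ and $t$, the order $1/\rho$ of the exponent in \eqref{eq:main} cannot be improved in general. The same star is used as an obstruction to concentration in \cite[Remark 4.9]{KR}.

\begin{example}[Stars]\label{ex:star}
Take one label and $H$ hubs, each of in-degree $D\ge1$ and out-degree $0$. The other $HD$ nodes have in-degree $0$ and out-degree $1$. The graph is a union of $H$ stars, and with its own statistics $\rho=1/H$ and $\mu\le1$. Let $\X=\{0,1\}$ and start all nodes in state $0$. When its clock rings, a hub adopts state $1$, and any other node copies its hub.

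A non-hub is in state $1$ at time $1$ exactly when its last ring before time $1$ comes after the first positive ring of its hub. This has probability $1-2/\e>1/4$. The probability is larger for a hub, and the computation is the same on the tree. Hence $y_1(1)=\EE z_1(1)>1/4$. With probability $\e^{-H}$ no hub rings in $[0,1]$, and then $z_1(1)=0$. Therefore
\[
\PP\big(|z_1(1)-\EE z_1(1)|>1/4\big)\ge\e^{-1/\rho}.
\]

For $H=1$ this contradicts \cite[Theorem 2]{ASD}. All relevant neighborhoods have at most two nodes. So, with the parameters $t=\epsilon=1$, $\eta=1/4$, $x=n^{1/3}$ and $s=4$ of that theorem, the bound stated there is $O(n^{-1/3})$, while the probability is at least $1/\e$. The reason is that changing an update of a node affects the nodes that observe it, whereas that bound counts the nodes that it observes.
\end{example}

For completeness we record the topological bound of \cite{ASD}. The \emph{relevant neighborhood} $\mathcal N_t$ is explored from a uniform node, starting at time zero. Each node, when first reached, waits an independent exponential time of mean one and then reaches the heads of its out-edges. We keep the marked nodes and the edges reached by time $t$, up to rooted isomorphism. Let $W_t^e$ be the number of queries of type $e$ in $\mathcal T_t$.

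\begin{proposition}[Topological bound]\label{prop:top}
Let $q=\wq$. There is a coupling such that, for all positive numbers $x_e$,
\[
\PP(\mathcal N_t\ne\mathcal T_t)\le\sum_{e}\Big[\PP(W_t^e>x_e)+\frac{x_e(x_e+1)}2\langle\pi_e,\pi_e\rangle+\sum_{f\ne e}x_ex_f\langle\pi_e,\pi_f\rangle\Big],
\]
where $e$ and $f$ range over the edge types present in the network.
\end{proposition}

The proof is in Appendix~\ref{app:top}. In the notation of \cite{ASD}, the product $\langle\pi_{(b,a)},\pi_{(b',a)}\rangle$ equals $\sum_{\mathbf d,\mathbf k}d_b\,q^{b'}_{\mathbf d,\mathbf k|a}/l_{b,a}$, and the product vanishes when the head labels differ. So this is exactly \cite[Theorem 1]{ASD}. With $x_e=\rho^{-1/3}$, Proposition~\ref{prop:ode} shows that the bound is $O(\rho^{1/3}\e^{\mu t})$.

\subsection{Asymptotic behavior with power-law degrees}\label{sec:power}

Let $|\A|=1$. There is a single edge type $e$, and we write $d_w$, $K$ and $l$ for the in-degree of $w$, the out-degree in a mark and the number of edges.

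\begin{assumption}\label{ass:power}
The reference statistics $(q_\circ,q_e)$ do not depend on $n$, and there are constants $0\le\delta<1$, $\beta>2$ and $\alpha,c>0$ such that:
\begin{itemize}
\item[(i)] $\sum_wd_w^2/l=O(n^\delta)$;
\item[(ii)] $q_\circ(K=k)$ and $q_e(K=k)$ are $O(k^{-\beta})$ as $k\to\infty$, and $q_\circ(K\ge1)>0$;
\item[(iii)] $\wq_\circ$ and $\wq_e$ are $q_\circ$ and $q_e$ conditioned on $K\le k_{\max}$, where $k_{\max}\ge n^\alpha$, up to errors $O(n^{-c})$ in total variation.
\end{itemize}
\end{assumption}

This covers the setting of \cite[Section 5.3]{ASD}. We read ``truncated'' as in Proposition 4 there, and take both out-degree laws to be $O(k^{-\beta})$, as in Appendix C there. The error term in (iii) allows for rounding and for a polynomial cutoff on power-law in-degrees. The further conditions of \cite{ASD}, namely $\delta<1/2$ and an upper bound on $k_{\max}$, are not needed.

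\begin{corollary}\label{cor:power}
Under Assumption~\ref{ass:power}, for fixed $\eta>0$ and $t=o(\log n)$,
\[
\PP(|z_\omega(t)-y_\omega(t)|>\eta)\le\exp\big(-n^{1-\delta-o(1)}\big),
\]
where $y$ is given by \eqref{eq:ode} for the limiting statistics $q$.
\end{corollary}

\begin{proof}
By (ii), $\mu$ is a finite constant. By (ii) and (iii), $\tau=O(n^{-\alpha(\beta-1)}+n^{-c})$. Since $l/n\ge\wq_\circ(K\ge1)$ is bounded away from zero for large $n$, (i) gives $\rho=\max\{1/n,\sum_wd_w^2/l^2\}=O(n^{\delta-1})$. Apply Corollary~\ref{cor:general}.
\end{proof}

\subsection{Asymptotic behavior with community structure}\label{sec:block}

The labels now represent a fixed number of communities.

\begin{assumption}\label{ass:block}
For a uniformly chosen node, the in-degree vector is independent of the mark given the label. Moreover $\frac1n\sum_w(\sum_ad_w^a)^2=O(1)$, and there is a law $p$ on marks such that $\tau_\circ:=\|\wq_\circ-p\|_{\TV}\to0$.
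\end{assumption}

This includes the light-tailed configuration block model of \cite[Section 5.4]{ASD}. The limiting statistics are $q_\circ=p$ and $q_{(a,b)}=p(\,\cdot\mid A=b)$, where $\K$ consists of $\circ$ and the pairs $(a,b)$ with $p(A=a,K_b>0)>0$.

\begin{corollary}\label{cor:block}
Under Assumption~\ref{ass:block}, the limiting statistics are well defined. If $t=o(\log n)$ and $\tau_\circ\e^{\mu t}\to0$, then for fixed $\eta>0$,
\[
\PP(|z_\omega(t)-y_\omega(t)|>\eta)\le\exp\big(-n^{1-o(1)}\big).
\]
In particular this holds for bounded $t$, and it holds for all $t=o(\log n)$ if $\tau_\circ=O(n^{-c})$ for some $c>0$.
\end{corollary}

\begin{proof}
Let $(a,b)\in\K$. Then $l_{(a,b)}\ge n\,\wq_\circ(A=a,K_b>0)$, which is of order $n$. Together with the second moment condition, this gives $\rho=O(1/n)$. By the Cauchy--Schwarz inequality, $l_{(a,b)}^2\le|\lambda^{-1}(b)|\sum_w(d_w^a)^2$. So community $b$ has size of order $n$, and $p(A=b)>0$.

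The mean out-degree of the network equals its mean in-degree and is bounded, so $\mu<\infty$ by Fatou's lemma. By independence $\wq_{(a,b)}=\wq_\circ(\,\cdot\mid A=b)$, whence $\tau=O(\tau_\circ)$. Apply Theorem~\ref{thm:main} with $\eta/2$.
\end{proof}

The statement of \cite[Corollary 2]{ASD} asks only that the statistics converge. This is not sufficient for times that grow with $n$.

\begin{example}[A rate is needed]\label{ex:rate}
Take one community in which all in-degrees equal $2$. A fraction $\theta_n/2$ of the nodes have out-degree $1$, the same fraction have out-degree $3$, and the rest have out-degree $2$. Let $\theta_n\to0$ with $\theta_n=n^{-o(1)}$. Start all nodes in state $0$. When its clock rings, a node adopts state $0$ if it has exactly two out-edges and both lead to state $0$. Otherwise it adopts state $1$. The ODE reduces to
\[
\frac{\dd y_1}{\dd t}=1-(1-\theta)(1-y_1)^2-y_1,\qquad y_1(0)=0 .
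\]
The limiting statistics have $\theta=0$, and then $y_1\equiv0$.

The network's own statistics have $\theta=\theta_n$. In that case $u=1-(1-\theta_n)(1-y_1)$ solves $\dd u/\dd t=u(1-u)$ with $u(0)=\theta_n$. At $t_n=2\log(1/\theta_n)=o(\log n)$ we thus have $u(t_n)\to1$, and so $y_1(t_n)\to1$. Corollary~\ref{cor:general}, with $\mu=2$, $\rho=1/n$ and $\tau=0$, shows that $z_1(t_n)\to1$ in probability, although the limiting ODE predicts $0$.
\end{example}

\section{Conclusions}

The mean-field approximation of ASD on the labeled configuration model follows from a single moment bound. Martingales are not needed, because successive explorations already give concentration. High moments of the tree are not needed, because an exploration that grows too large is abandoned and counted against us. A stability estimate for the ODE is not needed, because the network is coupled directly to the reference statistics. The argument does use the direction of the edges: on an undirected graph a node is observed by the nodes that it observes, and the explorations would return to it.

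\appendix

\section{Proofs of Section~\ref{sec:bounds}}

\subsection{Moment bound: proof of Lemma~\ref{lem:moment}}\label{app:moment}

Let $v_1,\dots,v_r$ be uniform nodes, independent of each other and of everything else. Then
\begin{equation}\label{eq:sample}
\EE\big[z_B(t)^r\big]=\PP\big(Z_{v_i}(t)\in B\text{ for all }i\in[r]\big).
\end{equation}

\paragraph{Exploring the network.}
We try to compute $Z_{v_1}(t),\dots,Z_{v_r}(t)$ in $r$ successive runs, uncovering randomness only when it is needed. Run $i$ follows the procedure of Section~\ref{sec:tree} from the query $(\circ,t)$, but takes its records from the network.

The first query of run $i$ \emph{lands} on $v_i$. The children of a query correspond to the out-stubs of the node on which it landed. To process a child, we uncover the in-stub matched to its out-stub, and the child lands on the owner of that in-stub. When a query $(e,s)$ is processed, let $F$ be the set of nodes on which earlier queries, of this or any previous run, have landed.
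\begin{itemize}
\item If the query lands in $F$, the run stops and \emph{fails}.
\item If it lands on $w\notin F$, its record consists of the mark of $w$, the time $E$ elapsed at $s$ since the last ring of $w$ before $s$, and the uniform variable $U$ of that ring.
\end{itemize}
A run also stops and fails if queries remain after $m$ of them have been processed. Thus $|F|\le rm$ at all times.

Suppose that run $i$ does not fail. By induction from the leaves, a query $(e,s)$ that lands on $w$ has answer $Z_w(s^-)$, where $Z_w(0^-)=Z_w(0)$. So the run answers $Z_{v_i}(t)$ almost surely. Let $G_i$ be the event that run $i$ fails or gives an answer in $B$. Then \eqref{eq:sample} is at most $\PP(G_1\cap\dots\cap G_r)$, and it suffices to prove that
\begin{equation}\label{eq:goal}
\PP(G_i\mid\text{the first $i-1$ runs})\le y_B(t)+\epsilon .
\end{equation}

\paragraph{One query.}
Condition on everything uncovered before a query $(e,s)$ with $e\in\K$. We claim that the query lands on each $w\notin F$ with probability at least $\pi_e(w)$. This is clear for $e=\circ$. If $e\ne\circ$, the out-stub of the query has not been used before, because no node supplies two records. Its partner is therefore uniform among the in-stubs of type $e$ that have not been uncovered. These include all the type-$e$ in-stubs of $w$, since every uncovered in-stub belongs to a node of $F$. The claim follows.

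The initial state, the clock and the uniform variables of a node $w\notin F$ have not been looked at. Hence the law of the outcome of the query (a record, or failure) dominates the measure
\[
\sum_{w\notin F}\pi_e(w)\ \mathrm{Law}(\text{mark of }w)\otimes\nu .
\]
This measure has mass $1-\pi_e(F)$ and is also dominated by $\wq_e\otimes\nu$. So the law of the outcome is within $\pi_e(F)$ of $\wq_e\otimes\nu$ in total variation. By the Cauchy--Schwarz inequality, $\pi_e(F)\le\sqrt{|F|\rho}$. The law of the outcome is therefore within
\[
\Delta:=\tau+\sqrt{rm\rho}
\]
of $q_e\otimes\nu$, which is the law of the corresponding record in the branching process.

\paragraph{One run.}
Given the first $i-1$ runs, couple run $i$ with a copy of $\mathcal T_t$, query by query. Use a maximal coupling for the first $m$ queries as long as all outcomes have agreed, and let the two procedures continue independently afterwards. Until the first disagreement they process the same queries, so all types involved lie in $\K$.

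The first disagreement can occur at the $j$-th query only if $N_t\ge j$, an event determined by the first $j-1$ records of the tree. It thus occurs there with probability at most $\Delta\,\PP(N_t\ge j)$. Summing over $j$, a disagreement occurs with probability at most $\Delta\,\EE[N_t]$.

If there is no disagreement and $N_t\le m$, the run does not fail and gives the same answer as the tree. By Proposition~\ref{prop:ode} and Markov's inequality, the left-hand side of \eqref{eq:goal} is at most
\[
y_B(t)+\PP(N_t\ge m+1)+\Delta\,\EE[N_t]\le y_B(t)+\e^{\mu t}\Big(\frac1{m+1}+\Delta\Big)=y_B(t)+\epsilon .
\]
This proves \eqref{eq:goal} and the lemma. \qed

\subsection{Topological bound: proof of Proposition~\ref{prop:top}}\label{app:top}

This is the coupling of \cite{ASD}, in the present notation. Draw a uniform node $v$ and, for each edge type $e$, a sequence of independent uniform in-stubs of type $e$. Their owners $w_{e,1},w_{e,2},\dots$ are independent with law $\pi_e$.

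Grow $\mathcal T_t$ chronologically, regarding a query $(e,s)$ as reached at time $t-s$. Give the root an independent copy of the mark of $v$, and give the $j$-th query of type $e$ an independent copy of the mark of $w_{e,j}$. Grow $\mathcal N_t$ from $v$. Match its $j$-th out-stub of type $e$ to the $j$-th in-stub of the sequence if that in-stub is free, and to a uniform free in-stub of type $e$ otherwise. The partner is then uniform among the free in-stubs, as required. Until a node is drawn twice, use the same waiting times and initial states in both constructions.

The two objects coincide if $W_t^e\le x_e$ for all $e$ and the nodes $v$ and $w_{e,j}$, $j\le x_e$, are all distinct. For $(e,i)\ne(f,j)$ we have $\PP(w_{e,i}=w_{f,j})=\langle\pi_e,\pi_f\rangle$. Also $\PP(v=w_{e,j})=1/n\le\langle\pi_e,\pi_e\rangle$. The node $v$ and the first $\lfloor x_e\rfloor$ terms of sequence $e$ form at most $x_e(x_e+1)/2$ pairs, and two different sequences contribute at most $x_ex_f$ pairs. A union bound concludes the proof. \qed

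\end{document}
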